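# The degree of concavity of probability functions with independent log-concave factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability function generated by a jointly quasi-concave gain and a measure with log-concave density is log-concave. Where it exceeds a level $e^{-r}$, it may be $\alpha$-concave with $\alpha>0$. We ask how the best such $\alpha$ depends on the number $N$ of independent random factors. For $N$ copies of any measure with log-concave density and $r\le N$, Cartesian powers of convex sets are shown to be the worst case, up to an absolute constant and the replacement of $r$ by $2r$. A necessary and sufficient condition follows for concavity above a level independent of $N$. For scalar factors the condition is made explicit. An application to kernel approximations is given.

**Keywords:** probability function, $\alpha$-concavity, product measure, log-concavity, Ehrhard's inequality, smoothing.

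## Contents

1. Introduction
2. Degree of concavity at a given level
3. Integration over one factor
4. Products of measures
5. Conclusions

## 1 Introduction

Let $f(x,\omega)$ be the gain from a decision $x$ under random conditions $\omega$. The reliability of the decision is measured by
$$F(x)=\mathbf P\{f(x,\omega)\ge c\}.$$
If $f$ is jointly quasi-concave and $\mathbf P$ is $\alpha$-concave, then $F$ is $\alpha$-concave where it is positive. Norkin [15] based a stochastic quasi-gradient method on this property. His smoothing of $F$ adds an independent random factor, which led him to calculate the degree of concavity of a product of measures [15, Lemmas 3.5–3.7]. In such calculations the reciprocals of positive degrees add up. With many factors, only log-concavity remains in the limit.

These calculations treat all values of $F$ alike, although decisions of very low reliability are seldom of interest. We therefore ask: *what degree of concavity does a product retain above a given level of probability?*

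**Example 1.1** *(Penalties for missed targets). Let shop $l$ have revenue $\sum_i p_{li}\min(x_{li},\omega_{li})$ with independent demands $\omega_{li}$, and let $F_l(x)$ be the probability that it meets its target. The total expected penalty is $\sum_l d_l(1-F_l(x))$, where $d_l>0$. Log-concavity of the $F_l$ does not make this sum convex. Concavity does, and one would like to have it above a level that does not depend on the number of goods.*

The general concavity theory is due to Prékopa [16], Borell [4], and Brascamp and Lieb [5]. For normal measures our question is answered by Ehrhard's inequality [7], which gives concavity above $1/2$ in every dimension. Ivanisvili [12] showed that its functional form characterizes normal measures among sufficiently regular even ones. Valettas [18] transferred a consequence of it to some other distributions for monotone convex functions. Prékopa [17] studied concavity of multivariate distribution functions at large arguments. Henrion and Strugarek [10] and Laguel et al. [13] obtained convexity of high level sets for structured constraints. Eskenazis and Moschidis [9] and Eskenazis, Giannopoulos and Tziotziou [8] found positive degrees for symmetric sets, which decay with the dimension. Livshyts [14] studied the Gaussian degree as a function of the level. Barthe [2] treated a related product problem for isoperimetry. We know of no earlier two-sided estimate of the degree for general log-concave factors.

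Let $\alpha_{\mathbf P}(r)$ be the best degree above the level $e^{-r}$. Our main result is that, for every $\mathbf P$ with log-concave density and $0<r\le N$,
$$c_0\min_{1\le j\le N}\frac{\alpha_{\mathbf P}(2r/j)}{j}\ \le\ \alpha_{\mathbf P^{\otimes N}}(r)\ \le\ \min_{1\le j\le N}\frac{\alpha_{\mathbf P}(r/j)}{j},$$
where $c_0>0$ is an absolute constant. The factor may have any dimension. No symmetry, smoothness or curvature bound is assumed.

## 2 Degree of concavity at a given level

### 2.1 Notations

A *log-concave measure* will mean a probability measure on $\mathbb R^m$ with a log-concave density. By Prékopa [16], its marginals have log-concave densities, and
$$\mathbf P(A_t)\ge \mathbf P(A_0)^{1-t}\mathbf P(A_1)^t,\qquad A_t=(1-t)A_0+tA_1,$$
for convex $A_0,A_1$ and $t\in[0,1]$.

For a log-concave density $g$ on the line with distribution function $G$, the function $1-G$ is log-concave. The function $I=g\circ G^{-1}$ is concave on $(0,1)$, since $I'(G)=g'/g$ (see Bobkov [3]).

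**Definition 2.1** *For $r>0$, the degree $\alpha_{\mathbf P}(r)$ is the supremum of those $\alpha\ge0$ for which*
$$\mathbf P(A_t)^\alpha\ge(1-t)\mathbf P(A_0)^\alpha+t\,\mathbf P(A_1)^\alpha,\qquad 0\le t\le1,$$
*whenever $A_0,A_1$ are convex sets of measure greater than $e^{-r}$.*

The degree is nonincreasing in $r$, and the inequality holds for every $\alpha\in[0,\alpha_{\mathbf P}(r)]$. By inner approximation it is enough to test compact sets.

If $f$ is jointly quasi-concave and $0<\alpha\le\alpha_{\mathbf P}(r)$, then $F^\alpha$ is concave on the convex set $\{F>e^{-r}\}$, as in [15, Theorem 2.3]. No larger $\alpha$ serves all jointly concave $f$. Indeed, for compact $A_0,A_1$ one can take $c=0$ and let $-f$ be the distance to the compact convex set
$$C=\{(t,\omega):0\le t\le1,\ \omega\in A_t\}.\tag{1}$$

### 2.2 Elementary estimates

Put
$$\bar\alpha_N(r)=\min_{1\le j\le N}\alpha_{\mathbf P}(r/j)/j .$$

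**Lemma 2.1** *For a log-concave measure, $\alpha_{\mathbf P^{\otimes N}}(r)\le\bar\alpha_N(r)$ and $\alpha_{\mathbf P}(r)\le1+1/r$.*

**Proof.** The first estimate follows by testing the sets $A_i^j\times\mathbb R^{m(N-j)}$, $i=0,1$.

For the second, let $\alpha=\alpha_{\mathbf P}(r)>0$ and test parallel half-spaces. For the corresponding marginal, $p^{\alpha-1}I(p)$ is nonincreasing on $(e^{-r},1)$. Since $I(p)/(1-p)$ is nondecreasing, $p^{\alpha-1}(1-p)$ is nonincreasing there. Hence $\alpha\le(1-e^{-r})^{-1}\le1+1/r$. ∎

### 2.3 Differential form

Let $b\ge0$ be a nonincreasing function on $(0,\infty)$ which vanishes for large arguments and satisfies $\sup_s sb(s)<1$. Then
$$\Psi_b(s)=\int_0^s\exp\Big(\int_\tau^\infty b\Big)d\tau$$
is a concave increasing bijection of $[0,\infty]$, and $\Psi_b''=-b\Psi_b'$ almost everywhere.

**Definition 2.2** *A function $R$ with values in $[0,\infty]$ is called $b$-convex if $\Psi_b\circ R$ is convex.*

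Such a function is itself convex. The notion is a variant of the power log-concavity of Ishige, Salani and Takatsu [11].

**Lemma 2.2** *Let $R:[0,1]\to[0,\infty]$ be convex, and regard $R''$ as a measure.*

*(i) $R$ is $b$-convex iff $R''\ge b(R)R'^2$ in the interior of $\{0<R<\infty\}$.*

*(ii) For $\alpha>0$, the function $e^{-\alpha R}$ is concave on $\{R<r\}$ iff $R''\ge\alpha R'^2$ in the interior of this set.*

**Proof.** On the indicated set, $(\Psi_b\circ R)''=\Psi_b'(R)\,(R''-b(R)R'^2)$. The convex pieces join correctly along $\{R=0\}$, because this set consists of minimum points. At the ends of its domain $R$ can only jump upwards, and so can $\Psi_b\circ R$. This proves (i). For (ii), replace $\Psi_b(s)$ by $-e^{-\alpha s}$. ∎

## 3 Integration over one factor

Fix $0<\theta<1$ and $0<\rho<\infty$. Define
$$\vartheta=\frac{\theta}{1600},\qquad \zeta(s)=\Big(1-\frac s\rho\Big)_+,\qquad \xi=1-\zeta,\qquad \kappa(s)=\frac{\rho s}{\rho+s},$$
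$$a_0(s)=\frac\theta s\,\mathbf 1_{\{s<\rho\}},\qquad a(s)=\vartheta\,\frac{\zeta(s)^2}{\kappa(s)}.$$
Both $a_0$ and $a$ satisfy the conditions of Section 2.3, since $a(s)\le\vartheta/s$. The function $a_0$ will describe a single factor. We show that integration over such a factor preserves $a$-convexity, so that no loss accumulates when the operation is repeated.

### 3.1 Two inequalities for the exponential measure

Let $\varphi>0$ be continuous, convex and nonincreasing on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. Put
$$S=-\ln\int_0^\infty e^{-\varphi(y)-y}dy,\qquad h=e^{S-\varphi},\qquad \pi=he^{-y},\qquad \sigma=-\varphi'.$$
The symbols $\mathbf E$, Var and Cov refer to the log-concave probability density $\pi$. Let $W(y)=\int_0^y\pi$ and $\bar W=1-W$. Since $\pi'=(\sigma-1)\pi$,
$$\int_y^\infty\sigma\pi=\bar W(y)-\pi(y).\tag{2}$$

Call $u$ *admissible* if it is bounded and Lipschitz and $u(0)=0$. If $D$ is bounded and continuous with $\mathbf ED=0$, then the solution of
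$$(u\pi)'=D\pi,\qquad u(0)=0,\tag{3}$$
is admissible. Indeed, $h$ lies between positive constants, so $|u|\le\mathrm{const}\cdot\min(y,1)$. Moreover $u'=D+u-\sigma u$, and $y\sigma(y)\le\varphi(0)$.

In the next two lemmas we assume $S<\rho$. We write
$$H=\mathbf E\ln h\ge0,\qquad J=\operatorname{Cov}(\varphi,\xi(\varphi))\ge0,\qquad \Gamma=\frac{\rho}{\rho-S}\ge1,$$
$$\mathcal E(u)=\mathbf E\,[u'^2+a_0(y)\sigma u^2].$$

**Lemma 3.1** *If $u$ is admissible and $T$ has Lipschitz constant $1$ on the range of $h$, then*
$$\Big(\int_0^\infty T(h)(u-u')e^{-y}dy\Big)^2\le\frac{14\,\Gamma H}{\theta}\,\mathcal E(u).$$

**Proof.** *Step 1.* Let $\chi(y)=y^{-1}\int_0^yh$ and $\psi=1-\chi/h\in[0,1]$. We claim that
$$\mathbf E[(1+y)\psi^2]\le14H.\tag{4}$$
Put $\chi_1=W/(1-e^{-y})$. Since $h$ is nondecreasing, $\chi_1\le\chi\le h$. From $\mathbf E\ln W=-1$ and integration by parts we get $\mathbf E\ln\chi_1=-1+\mathbf E[\chi_1/h]$. This gives a form of the familiar expression of entropy through hazard rates:
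$$H=\mathbf E\Big[\frac{\chi_1}h-1-\ln\frac{\chi_1}h\Big]\ge\frac12\mathbf E\Big(1-\frac{\chi_1}h\Big)^2\ge\frac12\mathbf E\psi^2 .$$
Next,
$$\psi(y)=\int_0^1\big(1-e^{-y\,d_\tau(y)}\big)d\tau,\qquad d_\tau(y)=\int_\tau^1\sigma(\lambda y)\,d\lambda .$$
Each $d_\tau$ is nonnegative and nonincreasing, so $\psi(y)/y$ is nonincreasing. Chebyshev's integral inequality with weight $y^2\pi$ gives
$$\mathbf E[y\psi^2]\,\mathbf Ey^2\le\mathbf E\psi^2\,\mathbf Ey^3 .$$
Log-concavity implies $\bar W(y+y')\le\bar W(y)\bar W(y')$. Multiplying by $y$ and integrating in both variables, we find $\mathbf Ey^3\le3M\,\mathbf Ey^2$, where $M=\mathbf Ey$. Thus the left side of (4) is at most $2(1+3M)H$. This proves (4) for $M\le2$.

The relative entropy of $\pi$ with respect to the exponential density of mean $M$ is nonnegative, which means $H\ge M-1-\ln M$. For $M\ge2$ this gives $14H\ge1+M$, and (4) follows from $\psi\le1$.

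*Step 2.* Let $L$ be the integral in the lemma. Put $\tilde h=T(h)$ and $\tilde\chi=y^{-1}\int_0^y\tilde h$. Then $|\tilde h-\tilde\chi|\le h\psi$ and $\tilde\chi'=(\tilde h-\tilde\chi)/y$. Adding $\int(\tilde\chi ue^{-y})'dy=0$ to $L$, we obtain
$$L=\int_0^\infty(\tilde h-\tilde\chi)\Big(u+\frac uy-u'\Big)e^{-y}dy .$$
By the Cauchy–Schwarz inequality and (4),
$$L^2\le14HQ,\qquad Q=\mathbf E\Big[\frac{u^2}y+\Big(u'-\frac uy\Big)^2\Big].$$

*Step 3.* Put $Q_\rho=\mathbf Eu'^2+\int_0^\rho\sigma u^2\pi\,dy/y$. Since $\theta Q_\rho\le\mathcal E(u)$, it remains to prove $Q\le\Gamma Q_\rho$. Integrate the identity
$$\Big(u'^2+\frac{\sigma u^2}y\Big)\pi=\Big(\frac{u^2\pi}y\Big)'+\Big[\frac{u^2}y+\Big(u'-\frac uy\Big)^2\Big]\pi$$
over $(0,\infty)$ and over $(0,\rho)$. This yields
$$Q-Q_\rho=\int_\rho^\infty\frac{u^2}y\sigma\pi,\qquad Q_\rho\ge\frac{u(\rho)^2\pi(\rho)}\rho+\int_\rho^\infty u'^2\pi.\tag{5}$$
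The function $-\ln\bar W$ is convex, vanishes at $0$, and is at least $\rho-S$ at $\rho$, because $h\le e^S$. Its derivative $\pi/\bar W$ is therefore at least $1/\Gamma$ on $[\rho,\infty)$. By (2), $\int_y^\infty\sigma\pi\le(\Gamma-1)\pi(y)$ for $y\ge\rho$.

For such $y$ the Cauchy–Schwarz inequality also gives
$$\frac{u(y)^2}{y}\le \frac{u(\rho)^2}{\rho}+\int_\rho^yu'^2 .$$
Substituting this into (5) and changing the order of integration, we get $Q-Q_\rho\le(\Gamma-1)Q_\rho$. ∎

**Lemma 3.2** *For every admissible $u$,*
$$2\mathbf E[\zeta(\varphi)(u-u')]-\mathcal E(u)\le\operatorname{Var}\zeta(\varphi)+\frac{400\,\Gamma H+200J}{\theta}.\tag{6}$$

**Proof.** Let $\rho\ge1$. The function $z\mapsto z\,\zeta(S-\ln z)$ has Lipschitz constant at most $1+1/\rho\le2$ on $(0,e^S]$. By Lemma 3.1 the left side of (6) is at most $56\Gamma H/\theta$.

Now let $\rho<1$, so that $h\le e$. Put $D=\xi(\varphi)-\mathbf E\xi(\varphi)$, and let $z$ be the corresponding solution of (3). Since $D$ is nonincreasing and $|D|\le1$,
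$$0\le z\le\min(W,\bar W)/\pi.$$
The function $Z=z+\int_0^y\sigma z$ is nonnegative and admissible, and $Z'=D+z$. Integration by parts gives
$$\mathbf E[\sigma z]=J,\qquad \mathbf E[D(u'-u)]=\mathbf E[u'Z'],$$
$$\mathbf EZ'^2=\mathbf ED^2+\mathbf E[\sigma z^2],\qquad \mathbf E[Z-Z']=\mathbf E[\sigma Z].$$

Put $v=u-Z$. We have $\zeta(\varphi)=\mathbf E\zeta(\varphi)-D$, $\ 2u'Z'-u'^2=Z'^2-v'^2$, and $u^2\ge v^2/2-Z^2$. Hence the left side of (6) is at most
$$\operatorname{Var}\zeta(\varphi)+\mathbf E[\sigma(z^2+2Z+a_0Z^2)]+\Big(2|\mathbf E[v-v']|-\tfrac12\mathcal E(v)\Big).\tag{7}$$
By Lemma 3.1 with $T(h)=h$, the last bracket is at most $28\Gamma H/\theta$.

To estimate the middle term, let $[0,y_0)$ be the possibly empty set where $h<1/2$. From $1\le\frac12+e^{1-y_0}$ we get $e^{y_0}\le2e<6$. Also
$$H=\int_0^\infty(h\ln h-h+1)e^{-y}dy\ge0.15\,(1-e^{-y_0}),$$
so $e^{y_0}-1\le40H$.

Monotonicity of $h$ gives $W/\pi\le e^y-1$. Its log-concavity gives $\sigma W\le\sigma\int_0^yh\le h$, so that $\sigma z\le e^y$. For $y\ge y_0$ we have $\bar W/\pi\le e/h<6$. Consequently $z\le6$ everywhere, $Z'\le7$, and $a_0Z\le7$. By (2),
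$$\mathbf E[\sigma Z]=J+\int_0^\infty\sigma z(\bar W-\pi)\,dy\le J+(e^{y_0}-1)+5J\le6J+40H.$$
The middle term of (7) is thus at most $6J+9(6J+40H)=60J+360H$, and (6) follows. ∎

### 3.2 Preservation of $a$-convexity

**Theorem 3.1** *Let $\delta\ge0$, and let $\mathbf P$ be a log-concave measure on $\mathbb R^m$ such that*
$$\alpha_{\mathbf P}(s)\ge\frac{\theta}{s+\delta},\qquad0<s<\rho.$$
*If $\varphi_0:[0,1]\times\mathbb R^m\to[0,\infty]$ is lower semicontinuous and $a$-convex, then*
$$S(t)=\delta-\ln\int e^{-\varphi_0(t,\omega)}\,\mathbf P(d\omega)$$
*is $a$-convex.*

**Proof.** *Step 1. Reduction to the exponential measure.* Put $U=\Psi_a\circ\varphi_0$. The case $U\equiv\infty$ is trivial. Otherwise the infimal convolutions of $U$ with $j|\cdot|$ increase to $U$ as $j\to\infty$. Pointwise limits preserve $a$-convexity, so we may assume that $U$ is finite, nonnegative and convex on $\mathbb R^{1+m}$.

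The function
$$R(t,z)=\delta-\ln\mathbf P\{U(t,\cdot)\le z\}$$
is convex. Along any segment, Lemma 2.2(ii) gives $R''\ge\theta R'^2/(s+\delta)$ on $\{R<s+\delta\}$ for every $s\in(0,\rho)$. Apply this on short subintervals, with $s+\delta$ arbitrarily close to the values of $R$. We obtain $R''\ge a_0(R)R'^2$, so $R$ is $a_0$-convex.

Write $\Psi_0=\Psi_{a_0}$ and define
$$q(t,w)=\inf\{z:\Psi_0(R(t,z))\le w\}.$$
This function is convex, nonnegative and nonincreasing in $w$. It is finite for $w>\Psi_0(\delta)$ and infinite for $w<\Psi_0(\delta)$.

By right continuity in $z$, the inequality $q(t,\Psi_0(y))\le z$ is equivalent to $y\ge R(t,z)$. The set of such $y$ has exponential measure $e^{-\delta}\mathbf P\{U(t,\cdot)\le z\}$. Therefore
$$e^{-S(t)}=\int_0^\infty e^{-\varphi(t,y)-y}dy,\qquad \varphi(t,y)=\Psi_a^{-1}\big(q(t,\Psi_0(y))\big).\tag{8}$$

*Step 2. Regularization.* Off the line $w=\Psi_0(\delta)$, the function $q$ is an increasing limit of finite maxima of affine functions $\ell_i$. These are nonincreasing in $w$, and we include the zero function among them. Each maximum is the uniform limit of $\varepsilon+\varepsilon\ln\sum_ie^{\ell_i/\varepsilon}$ as $\varepsilon\to0$.

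By bounded convergence in (8), we may thus assume that $q$ is smooth and convex on $\mathbb R^2$, nonincreasing in $w$, bounded away from zero, and has bounded first and second derivatives.

Then $S\in C^2$, and $\varphi(t,\cdot)$ satisfies the assumptions at the beginning of Section 3.1. The derivatives $\varphi_t,\varphi_{tt}$ are bounded. Near $y=0$ we have $\varphi_y,\varphi_{ty}=O(y^{-\theta})$ and $\varphi_{yy}=O(y^{-1-\theta})$, and away from zero these derivatives are bounded. These bounds justify the integrations by parts below.

Convexity of $q$ in the direction $(1,u\Psi_0'(y))$ gives, for every real $u$ and $y\ne\rho$,
$$\varphi_{tt}+2u\varphi_{ty}+u^2\varphi_{yy}\ge a(\varphi)(\varphi_t-\sigma u)^2+a_0(y)\sigma u^2.\tag{9}$$

*Step 3. The second derivative.* We adapt the local approach to Prékopa's theorem (see Ball, Barthe and Naor [1], Cordero-Erausquin [6]). Fix $t$. We have $S'=\mathbf E\varphi_t$ and $S''=\mathbf E\varphi_{tt}-\operatorname{Var}\varphi_t$. Put
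$$\beta=\frac{\vartheta\,\zeta(S)S'}{\kappa(S)},\qquad \eta=\beta\big(\zeta(\varphi)-\mathbf E\zeta(\varphi)\big),\qquad D=\varphi_t-S'-\eta,$$
and let $u$ solve (3). Integration by parts gives
$$\mathbf E[u\varphi_{ty}]=-\mathbf E[(D+\eta)D],\qquad \mathbf ED^2=\mathbf E[u'^2+u^2\varphi_{yy}].$$
Hence
$$S''=\mathbf E[\varphi_{tt}+2u\varphi_{ty}+u^2\varphi_{yy}]+\mathbf Eu'^2-\mathbf E\eta^2.$$
Since $\varphi_t-\sigma u=S'+\eta+u'-u$, inequality (9) implies
$$S''\ge\mathbf E[a(\varphi)(S'+\eta+u'-u)^2]+\mathcal E(u)-\mathbf E\eta^2.\tag{10}$$

We must show that $S''\ge a(S)S'^2$. If $\beta=0$, then $a(S)S'^2=0$ and $\eta=0$, so (10) suffices. Let $\beta\ne0$, which forces $S<\rho$. Insert into (10) the inequality
$$a(\varphi)X^2\ge2\beta\zeta(\varphi)X-\beta^2\kappa(\varphi)/\vartheta,\qquad X\in\mathbb R .$$
The terms containing $\eta$ add up to $\beta^2\operatorname{Var}\zeta(\varphi)$. Lemma 3.2, applied to $u/\beta$, now gives
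$$S''\ge2\beta S'\,\mathbf E\zeta(\varphi)-\frac{\beta^2}{\vartheta}\Big(\mathbf E\kappa(\varphi)+\frac{\Gamma H}4+\frac J8\Big).\tag{11}$$

*Step 4. Estimation of the means.* Let $\bar s=\mathbf E\varphi=S-H\in(0,\rho)$. Then
$$\mathbf E\zeta(\varphi)\ge1-\frac{\bar s}\rho=\zeta(S)\Big(1+\frac H{\rho-S}\Big).$$
For $s\ge0$ we have $|\xi(s)-\xi(\bar s)|\le2|s-\bar s|/(\rho+s)$, as one checks separately for $s\le\rho$ and $s\ge\rho$. Consequently
$$\kappa(\bar s)+\kappa'(\bar s)(s-\bar s)-\kappa(s)=\frac{\rho^2(s-\bar s)^2}{(\rho+\bar s)^2(\rho+s)}\ge\frac18(s-\bar s)(\xi(s)-\xi(\bar s)).$$
Since $\kappa'\ge1/4$ on $[0,\rho]$, it follows that
$$\mathbf E\kappa(\varphi)\le\kappa(\bar s)-J/8\le\kappa(S)-H/4-J/8 .$$
Finally, $\beta S'\zeta(S)=\beta^2\kappa(S)/\vartheta=a(S)S'^2$ and $2\kappa(S)/(\rho-S)\ge\Gamma-1$. Substitution into (11) yields
$$S''\ge a(S)S'^2+\frac{\beta^2H}{\vartheta}\Big(\Gamma-1+\frac14-\frac\Gamma4\Big)\ge a(S)S'^2 .$$
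Lemma 2.2(i) completes the proof. ∎

## 4 Products of measures

### 4.1 Main estimates

**Theorem 4.1** *Let $0<\theta<1$, $\rho>0$ and $\delta_1,\dots,\delta_N\ge0$. Let $\mathbf P_1,\dots,\mathbf P_N$ be log-concave measures, of arbitrary dimensions, such that $\alpha_{\mathbf P_i}(s)\ge\theta/(s+\delta_i)$ for $0<s<\rho$. Put $\Delta=\sum_i\delta_i$. Then for $0<r<\rho-\Delta$,*
$$\alpha_{\mathbf P_1\otimes\dots\otimes\mathbf P_N}(r)\ge\frac{\theta}{1600\,(r+\Delta)}\Big(1-\frac{r+\Delta}\rho\Big)^2 .$$

**Proof.** Take compact convex sets $A_0,A_1$ of product measure greater than $e^{-r}$. The function equal to $0$ on the set (1) and to $\infty$ elsewhere is lower semicontinuous and $a$-convex.

Integrate out the factors one at a time, as in Theorem 3.1. Lower semicontinuity is preserved by Fatou's lemma. The $a$-convexity is preserved by Theorem 3.1, applied to each segment in the remaining variables. Thus $\Delta+R$ is $a$-convex, where
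$$R(t)=-\ln(\mathbf P_1\otimes\dots\otimes\mathbf P_N)(A_t)<r.$$
Since $a$ is nonincreasing, Lemma 2.2 shows that $e^{-a(r+\Delta)R}$ is concave. It remains to use $\kappa(s)\le s$. ∎

**Remark 4.1** *If the factors are $\alpha_i$-concave with $\alpha_i>0$, one may take $\delta_i=\theta/\alpha_i$. The sum $\Delta$ then corresponds to the classical addition of reciprocals. Any number of factors with $\delta_i=0$ can be added without changing the estimate.*

**Theorem 4.2** *For every log-concave measure $\mathbf P$, every $N\ge1$ and all $0<r<\rho\le r+N$,*
$$\frac1{12800}\Big(1-\frac r\rho\Big)^3\bar\alpha_N(\rho)\le\alpha_{\mathbf P^{\otimes N}}(r)\le\bar\alpha_N(r).$$

**Proof.** The upper estimate is in Lemma 2.1. For the lower one we may assume $B=\bar\alpha_N(\rho)>0$. Put
$$\theta=\frac{B(\rho-r)}2,\qquad\delta=\frac{\rho-r}{2N}.$$
Lemma 2.1 gives $B\le1/N+1/\rho$, so $\theta<1$. For $0<s<\rho$ let $j=\min(N,\lfloor\rho/s\rfloor)$. Then
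$$\alpha_{\mathbf P}(s)\ge\alpha_{\mathbf P}(\rho/j)\ge jB\ge B\min\Big(N,\frac\rho{2s}\Big)\ge\frac\theta{s+\delta}.$$
Apply Theorem 4.1 with all $\delta_i=\delta$, noting that $r+\Delta=(r+\rho)/2<\rho$. ∎

The choice $\rho=2r$ gives the estimate stated in the Introduction.

### 4.2 An unbounded number of factors

Define
$$\theta_*(\mathbf P)=\liminf_{s\to0}s\,\alpha_{\mathbf P}(s),\qquad r_*=\sup\{r:\alpha_{\mathbf P}(r)>0\},\qquad\alpha_\infty(r)=\inf_N\alpha_{\mathbf P^{\otimes N}}(r),$$
with $\sup\emptyset=0$. Clearly $\alpha_\infty(r)=0$ for $r>r_*$.

**Corollary 4.1** *Let $\mathbf P$ be log-concave.*

*(i) If $\theta_*=0$, then $\alpha_\infty(r)=0$ for all $r>0$.*

*(ii) If $\theta_*>0$, then $\alpha_\infty(r)>0$ for all $r<r_*$, and $\alpha_\infty(r)$ is of exact order $1/r$ as $r\to0$.*

*In particular, $\theta_*>0$ holds iff there is a level $p<1$ such that, for all $N$ and all jointly quasi-concave $f$, the probability function generated by $\mathbf P^{\otimes N}$ is concave on $\{F>p\}$.*

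**Proof.** For $s\le r$, the choice $j=\lfloor r/s\rfloor$ in Lemma 2.1 gives $\alpha_\infty(r)\le2s\,\alpha_{\mathbf P}(s)/r$. This proves (i), and also $\alpha_\infty(r)\le2/r$.

If $\theta_*>0$ and $\rho<r_*$, then
$$\rho\,\bar\alpha_N(\rho)\ge\inf_{0<s\le\rho}s\,\alpha_{\mathbf P}(s)>0$$
for all $N$. Apply Theorem 4.2, with $\rho$ slightly larger than $r$ for positivity, and with $\rho=2r$ for small $r$. The last assertion says that $\alpha_\infty(r)\ge1$ for some $r$ iff $\theta_*>0$, and follows from (i) and (ii). ∎

Thus passing to arbitrarily many factors either destroys the positive degree at every level, or leaves the critical level $e^{-r_*}$ unchanged.

### 4.3 Scalar factors

On the line both $\theta_*$ and $r_*$ can be read off the density. Below $I'$ denotes any supergradient of $I$.

**Theorem 4.3** *Let $\mathbf P$ have a log-concave density $g$ on $\mathbb R$.*

*(i) One has $\theta_*>0$ iff both numbers*
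$$\liminf_{p\to0}\frac{pI'(p)}{I(p)},\qquad\liminf_{p\to1}\frac{(p-1)I'(p)}{I(p)}$$
*are positive. In that case $\theta_*$ is the smaller of them.*

*(ii) One has $e^{-r_*}=p_*$, where $p_*$ is the supremum of the measures of intervals on which $\ln g$ is affine and nonconstant ($p_*=0$ if there are none).*

**Proof.** It suffices to test compact intervals in the interior of the support. Let $A_t=[l_t,m_t]$ and put
$$p=G(l_t),\qquad q=G(m_t),\qquad F=q-p,\qquad\iota=I'/I.$$
Dots denote derivatives in $t$. The function $\dot F$ is Lipschitz, and almost everywhere
$$\ddot F=\iota(q)\dot q^2-\iota(p)\dot p^2.\tag{12}$$
For $\alpha>0$, concavity of $F^\alpha$ means $F\ddot F\le(1-\alpha)\dot F^2$.

(i) Suppose both lower limits exceed $\gamma>0$. For $F$ close to $1$, (12) gives
$$-\ddot F\ge\gamma\Big(\frac{\dot p^2}p+\frac{\dot q^2}{1-q}\Big)\ge\frac{\gamma\dot F^2}{1-F}.$$
Hence $\alpha_{\mathbf P}(s)\ge1+\gamma/(e^s-1)$ for small $s$, and $\theta_*\ge\gamma$.

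Conversely, let $\theta_*>0$. As in Lemma 2.1, half-lines give $-\iota(p)\ge(\alpha_{\mathbf P}(s)-1)/p$ for small $s$ and $p>e^{-s}$. So the second lower limit is at least $\theta_*$. The first is treated by reflection.

(ii) If $e^{-r}<p_*$, translate an interval of measure greater than $e^{-r}$ inside an interval where $\ln g$ is affine and nonconstant. Its measure varies exponentially, so $\alpha_{\mathbf P}(r)=0$.

Let $e^{-r}>p_*$ and $F>e^{-r}$. If $\iota(p)\ge0\ge\iota(q)$, then $\ddot F\le0$. Up to reflection, the only other case is $I'(p)\ge I'(q)>0$. Then (12) and the Cauchy–Schwarz inequality give
$$F\ddot F\le\frac{F\dot F^2}{1/\iota(q)-1/\iota(p)}\le\Lambda(p,q)\dot F^2,\qquad\Lambda(p,q)=\frac{(q-p)I'(q)}{I(q)-I(p)}\le1.$$
It remains to show that $\sup\Lambda<1$ over these pairs.

Suppose $\Lambda(p_n,q_n)\to1$ and $(p_n,q_n)\to(p,q)$, and extend $I$ continuously to $[0,1]$. Since $I'(q_n)>0$, the function $I$ increases strictly on $[0,q)$. Its chord over $[p,q]$ therefore has a slope $\lambda>0$, and $I'(q_n)\to\lambda$. By concavity $I'\ge\lambda$ on $(p,q)$, and hence $I'=\lambda$ there. So $g'/g=\lambda$ on an interval of measure $q-p\ge e^{-r}>p_*$, a contradiction. ∎

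### 4.4 Examples

**Example 4.1** *The normal and logistic laws have $\theta_*=1$. The gamma and Weibull laws of shape $b>1$ have $\theta_*=1-1/b$, as does a beta law whose smaller parameter is $b>1$. In all these cases $p_*=0$. At every positive level, their powers have a positive degree bounded below independently of $N$.*

**Example 4.2** *For the standard Laplace law $I(p)=\min(p,1-p)$, so $\theta_*=1$ and $p_*=1/2$. A positive degree independent of $N$ exists at every level above $1/2$ and at no level below $1/2$.*

**Example 4.3** *For the uniform, exponential and truncated normal laws, the density jumps at an end of the support. Hence $\theta_*=0$, and no level below $1$ gives a positive degree for all $N$.*

### 4.5 Smoothed probability functions

Let $\mathbf K$ be a kernel measure on the line with distribution function $\tilde\chi$. The approximations of [15] are
$$F_\varepsilon(x)=\int\tilde\chi\big((f(x,\omega)-c)/\varepsilon\big)\,\mathbf P(d\omega),\qquad\varepsilon>0.$$

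**Corollary 4.2** *Let $\mathcal P$ be a finite family of log-concave measures with $\theta_*>0$, and let $\mathbf K\in\mathcal P$. There is a level $p<1$, depending only on $\mathcal P$, with the following property. If $\mathbf P$ is any finite product of members of $\mathcal P$, with repetitions allowed, and $f$ is jointly concave, then $F$ is concave on $\{F>p\}$ and every $F_\varepsilon$ is concave on $\{F_\varepsilon>p\}$.*

**Proof.** By [15, Lemma 3.3],
$$F_\varepsilon(x)=(\mathbf P\otimes\mathbf K)\{(\omega,\tau):f(x,\omega)-\varepsilon\tau\ge c\},$$
and $f(x,\omega)-\varepsilon\tau$ is jointly concave. Choose $\theta\in(0,1)$ and $\rho>0$ so that every member of $\mathcal P$ has degree at least $\theta/s$ for $s<\rho$. Theorem 4.1 with $\Delta=0$ gives degree at least $1$ at $r=\min(\rho/2,\theta/6400)$. Take $p=e^{-r}$. ∎

The normal, logistic, triangular and Epanechnikov kernels all satisfy the assumption. If the demands in Example 1.1 have laws from $\mathcal P$ and the prices are nonnegative, the expected penalty is convex on the convex set where all $F_l>p$, whatever the numbers of shops and goods.

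## 5 Conclusions

For $N$ copies of a log-concave measure and levels $e^{-r}$ with $r\le N$, the degree of concavity is determined by that of one factor, up to absolute constants in its value and in $r$. Concavity above a level independent of $N$ holds exactly when $\theta_*>0$. For scalar factors this is a condition on the two tails. When it holds, the critical level for a positive degree is the largest mass of an exponential piece of the density.

The constants were not optimized, and the resulting levels of concavity are conservative. We have not decided what happens at the critical level itself. The proofs use log-concavity of the factors, so they do not cover the Student and Pareto distributions.
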